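# A lower bound on Gibbs run length for local discounts in hierarchical interaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical models for interaction networks give each sender a discount parameter of its own. They are commonly fitted by Gibbs samplers that reassign latent vertices one observation at a time, and we ask how long such a sampler must run. We study the canonical hierarchical vertex components model with one sender per interaction, data drawn from the model and its prior, and a continuous prior on the local discount. Suppose a sender has $n$ recipients, counted with multiplicity, and the global discount is $\alpha$. We prove that $o(n^{1-\alpha})$ sweeps give credible intervals for the local discount whose coverage tends to zero, even when the chain starts from the exact posterior. This holds for any number of senders and any scan order chosen independently of the chain's states. The proof rests on a subsampling inequality: up to a constant, $T$ sweeps move a parameter no farther than the error of estimating it from $n/(2T)$ latent observations. The order $n^{1-\alpha}$ is attained in a one-sender submodel with known global parameters, where longer runs give nominal coverage.

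## 1. Introduction

Senders in a communication network differ in how widely they spread their messages. The canonical hierarchical vertex components model (HVCM) of Dempsey, Oselio and Hero (2019) [1] describes this with a local discount $\alpha_s$ for each sender $s$, and pools the senders through a shared distribution with discount $\alpha$. These parameters govern the growth of the network, so their estimates and error bars are a main output of the analysis.

Inference in [1] uses a Gibbs sampler on latent *auxiliary vertices*. The authors report convergence within roughly a hundred iterations, and illustrate it with trace plots of the global parameters. It is natural to hope for a theorem that makes a bounded or logarithmic number of sweeps sufficient.

We show that no such theorem holds for the local discounts. The obstruction appears on typical data from a correctly specified model, and it survives a perfect burn-in. Informally, write $\beta=\alpha_s$. After $T$ sweeps the chain still remembers as much as $n/T$ latent observations would reveal, and these determine $\beta$ to within $(n/T)^{-\beta/2}$. The data determine $\beta$ only to within $n^{-\alpha\beta/2}$. The two scales meet at $T=n^{1-\alpha}$, whatever the value of $\beta$.

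### 1.1. Relevant prior work on samplers for hierarchical models

The sampler in [1] adapts the restaurant franchise schemes of Teh et al. (2006) [2] and Teh (2006) [3]. Their high autocorrelation is known in practice. It motivated the alternatives of Chen, Du and Buntine (2011) [4] and Catalano and Del Sole (2025) [5].

Liu, Wong and Kong (1994) [6] relate the speed of two-block data augmentation to the information carried by the latent variables. Ascolani and Zanella (2024) [7] prove dimension-free mixing for regular hierarchical models with many groups. The closest theory is that of Ascolani, Manildo and Zanella (2025) [8]. They show that, in the prior case of a finite mixture, single-site updates move the cluster proportions on a time scale of $n$ sweeps. Petrov (2009) [9] found the same scale for up-down chains on Ewens–Pitman partitions. Those two limits concern cluster sizes without data. Our results concern a hyperparameter under the posterior, and the time scale is different. We know of no earlier polynomial lower bound for a discount parameter in these samplers.

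On the statistical side, Koriyama, Matsuda and Komaki [10] show that a single-level discount $b$ is estimated at rate $n^{-b/2}$. Favaro, Feng and Paguyo (2025) [11] study cluster counts in the hierarchical model.

Several tools are borrowed. Lemma A.1 is a form of the quantum union bound of Gao (2015) [12], which also yields comparisons of scan orders; see Kwon (2026) [13]. The leave-one-out calculation follows Efron and Stein (1981) [14]. Section 5 uses Pitman's coagulation–fragmentation duality [15] and a commutation relation of the kind in [9]. The picture of $n/T$ surviving observations is suggested by the Fleming–Viot transition function of Ethier and Griffiths (1993) [16].

### 1.2. Outline and main contributions

We make four contributions.

1. Theorem 3.1 bounds the movement of any parameter by the risk of estimating it from a latent subsample. It covers the single-slot samplers of Definition 2.2.
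2. Theorem 3.2 deduces that a local discount moves at most $O_P((T/n)^{\beta/2})$ in $T=o(n)$ stationary sweeps.
3. Theorem 4.2 is the lower bound. Under the prior assumption of Section 2, runs of $o(n^{1-\alpha})$ sweeps have vanishing coverage.
4. Theorem 5.1 proves a matching upper bound for a random scan in a one-sender submodel.

Together these results identify the best lower bound on run length that is valid for the whole class. Proofs are in the supplementary sections A–D.

## 2. The model and its samplers

For $0<b<1$ and $\vartheta>-b$, the Ewens–Pitman partition $\mathrm{EP}(b,\vartheta)$ is built sequentially. If $[j]=\{1,\dots,j\}$ has $k_j$ blocks, element $j+1$ joins a given block of size $d$ with probability $(d-b)/(j+\vartheta)$. It opens a new block with probability $(\vartheta+bk_j)/(j+\vartheta)$. A partition of $[n]$ with block sizes $d_1,\dots,d_k$ therefore has probability

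$$
\frac{\prod_{i=1}^{k-1}(\vartheta+ib)}{(\vartheta+1)_{n-1}}\prod_{v=1}^k(1-b)_{d_v-1},\tag{1}
$$

where $(x)_j$ is the rising factorial. We use three standard facts [17, 18].

- **(F1)** The partition arises by i.i.d. sampling from ranked weights $(p_r)$ with the Poisson–Dirichlet law $\mathrm{PD}(b,\vartheta)$.
- **(F2)** Both $k_j/j^b$ and $r^{1/b}p_r$ converge almost surely to finite positive limits, and $E k_j=O(j^b)$.
- **(F3)** $\mathrm{PD}(b,0)$ is the law of the normalized ranked jumps of a $b$-stable subordinator on $[0,1]$. Every $\mathrm{PD}(b,\vartheta)$ is absolutely continuous with respect to it.

Each interaction has one sender. We condition on the senders and on the number of receivers in each interaction, and call each receiver position a *slot*.

**Definition 2.1 (Canonical HVCM, extended form).** Let $\Psi$ collect $(\alpha,\theta)$ and the local pairs $(\alpha_s,\theta_s)$. Given $\Psi$, draw global weights $\tilde\pi\sim\mathrm{PD}(\alpha,\theta)$. Independently, partition the slots of each sender $s$ into auxiliary vertices according to $\mathrm{EP}(\alpha_s,\theta_s)$. Give the auxiliary vertices i.i.d. labels from $\tilde\pi$. The receiver in a slot is the label of its auxiliary vertex. The network $Y$ records which slots share a receiver.

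This is the representation used in [1, Section 6]. Fix a sender $s$ with $n$ slots. Write $\beta=\alpha_s$, let $\Pi$ be its partition into auxiliary vertices, and let $\Pi_m$ be the restriction of $\Pi$ to $[m]$. We let $n\to\infty$. The other senders have finitely many slots in total, and their numbers may depend on $n$ arbitrarily.

**Prior assumption.** The prior does not depend on $n$, and $\alpha,\beta\in(0,1)$ almost surely. Conditionally on all parameters other than $(\beta,\theta_s)$, the discount $\beta$ has a Lebesgue density.

The Beta and Gamma priors of the Enron analysis in [1] satisfy this assumption. Probabilities below include the draw of $\Psi$ from the prior and of $Y$ from the model.

Let $X$ consist of $\Psi$ and the partitions of all senders, and let $\mu_Y$ be its posterior law.

**Definition 2.2 (Single-slot sampler).** A single-slot sampler is a sequence of steps of two kinds.

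- (a) *Reassignment of slot $i\in[n]$.* Draw from $\mu_Y$ conditionally on $\Psi$, the other senders' partitions, and the restriction of $\Pi$ to $[n]\setminus\{i\}$.
- (b) Any Markov step that preserves $\mu_Y$ and leaves $\Pi$ unchanged.

The schedule may depend on $Y$ and on independent random numbers, but not on the states visited. A *run of $T$ sweeps* is a finite schedule that reassigns each slot at most $T$ times in expectation given $Y$. The run starts from $X^{(0)}\sim\mu_Y$ and records states $X^{(1)},\dots,X^{(T)}$ at scheduled times. Given $Y$, it is independent of the true $X$.

**Example 2.3.** The sampler of [1] reassigns every slot and then updates the parameters using temporary auxiliary variables. With posterior-preserving parameter updates, it is a single-slot sampler under a fixed, randomly permuted or random scan. Step (b) also permits arbitrarily many exact joint draws of $\Psi$ given the partitions.

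## 3. Movement of the parameters

Our first result compares the sampler with an estimator that sees a small part of the latent partition.

**Theorem 3.1 (Subsampling inequality).** *Let $1\le T\le n/2$ and $m=\lfloor n/(2T)\rfloor$. Let $\psi(\Psi)$ be square integrable, and let $h(\Pi_m)$ be any function of the block sizes of $\Pi_m$. In every run of $T$ sweeps,*

$$
E\big(\psi(\Psi^{(t)})-\psi(\Psi^{(0)})\big)^2\le 16\,E\big(h(\Pi_m)-\psi(\Psi)\big)^2,\qquad t\le T.
$$

The right side involves neither the data nor the scan order. For the local discount, the fraction of singleton blocks is a good enough estimator.

**Theorem 3.2.** *If $T=T_n=o(n)$ and $m=\lfloor n/(2T)\rfloor$, then*

$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \max_{t\le T}\ P\Big(|\beta^{(t)}-\beta^{(0)}|>M\,m^{-\beta^{(0)}/2}\Big)=0 .
$$

This bound grows like $T^{\beta/2}$, more slowly than the $T^{1/2}$ of a random walk. Both theorems are proved in Section A.

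## 4. Posterior inference for a local discount

We now compare the movement of the chain with the uncertainty that it should be reporting.

**Proposition 4.1.** *For any possibly randomized estimators $\tilde\beta_n$ based on $Y$, and any $\varepsilon_n\downarrow0$,*

$$
P\big(|\tilde\beta_n-\beta|\le\varepsilon_n\,n^{-\alpha\beta/2}\big)\to0 .
$$

The proof, in Section B, allows the estimator to know $\tilde\pi$. Additional data from other senders therefore cannot remove this uncertainty.

Fix $0<\eta<1/2$. Let $I_n$ be the interval between the empirical $\eta$ and $1-\eta$ quantiles of $\beta^{(1)},\dots,\beta^{(T)}$. The exact posterior interval has coverage $1-2\eta$.

**Theorem 4.2 (Lower bound on run length).** *Suppose the prior assumption holds. Let $0<a<1$ and $T=o(n^{1-a})$. For every single-slot sampler,*

$$
P(\alpha\le a,\ \beta\in I_n)\to0,\tag{2}
$$

*and*

$$
\liminf_{n\to\infty}E\,\big\|\mathcal L(\beta^{(T)}\mid Y,X^{(0)})-\mathcal L(\beta\mid Y)\big\|_{\mathrm{TV}}\ge P(\alpha\le a).\tag{3}
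$$

The proof is in Section C. When $\alpha$ is fixed we may take $a=\alpha$. Valid intervals then need order $n^{1-\alpha}$ sweeps, or $n^{2-\alpha}$ reassignments. By (3), the failure is visible in the marginal law of $\beta$ alone.

**Example 4.3.** Letting $a\uparrow1$ shows that $n^{o(1)}$ sweeps have limiting coverage zero under every prior satisfying the assumption. With the uniform prior on $\alpha$ used in [1], a run of $n^\kappa$ sweeps, $0<\kappa<1$, has limiting coverage at most $\kappa$ at any nominal level.

**Remark 4.4 (Burn-in).** If the starting law is within expected total variation distance $\epsilon$ of $\mu_Y$, the probability in (2) has limit superior at most $\epsilon$. Successful burn-in thus does not repair a short run.

## 5. A submodel that attains the bound

Suppose $s$ is the only sender. Fix $\alpha\in(0,1)$, $\theta\ge0$ and $c\in(0,1/2)$. Let $\beta$ be uniform on $[c,1-c]$, and put $\theta_s=\theta\beta$. The prior assumption holds.

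Each step of the sampler chooses uniformly among $n+1$ moves: the $n$ reassignments, and an exact draw of $\beta$ given $(\Pi,Y)$. A sweep consists of $n+1$ steps, and we record the state after each sweep.

**Theorem 5.1.** *In this submodel, for $n^{1-\alpha}\le T\le n$,*

$$
\rho_n(T):=\sup_{|g|\le1}\operatorname{Cov}\big(g(\beta^{(0)}),g(\beta^{(T)})\mid Y\big)=O_P\Big((n^{1-\alpha}/T)^{\beta/2}\Big).\tag{4}
$$

*For any sequence of run lengths $T$,*

$$
P(\beta\in I_n)\to
\begin{cases}
0,& T/n^{1-\alpha}\to0,\\
1-2\eta,& T/n^{1-\alpha}\to\infty.
\end{cases}
$$

Hence Theorem 4.2 cannot be improved for the whole class, even by a slowly growing factor. Particular members of the class are slower still.

**Proposition 5.2.** *Suppose instead that $s$ is the only sender and $(\alpha,\beta)$ has a joint prior density. Then $P(\beta\in I_n)\to0$ for every single-slot sampler whenever $T=o(n)$.*

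Both results are proved in Section D.

## 6. Concluding remarks

Single-slot samplers need polynomially many sweeps to quantify the uncertainty in a local discount. The exponent in the lower bound is set by the global discount, and it is exact in the submodel of Section 5.

The results are asymptotic and averaged over the prior. They do not assess the particular runs reported in [1], or the mixing of the global parameters. We have not proved a matching upper bound for several senders, and we do not treat interactions with multiple senders. Samplers that redraw all auxiliary vertices of a sender–receiver pair at once, or that keep only their number, lie outside Definition 2.2. They are natural candidates for faster inference.

# Supplementary materials

## A. Proofs of Theorems 3.1 and 3.2

**Lemma A.1.** *Let $X_0,\dots,X_N$ be a Markov chain with $X_0\sim\mu$ and $\mu$-preserving kernels $P_1,\dots,P_N$. Let $f\in L^2(\mu)$ be real. Suppose each $P_t$ is either an orthogonal projection or satisfies $f(X_t)=f(X_{t-1})$ almost surely. Then*

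$$
E\big(f(X_N)-f(X_0)\big)^2\le4\sum_t\|f-P_tf\|^2 .
$$

*Proof.* Put $g_N=f$ and $g_{t-1}=P_tg_t$. The left side equals $2\Delta$, where

$$
\Delta=\langle f,f-g_0\rangle=\sum_t\langle f,(I-P_t)g_t\rangle .
$$

A step that preserves the value of $f$ contributes zero, since $\langle f,P_tg_t\rangle=Ef(X_t)g_t(X_t)=\langle f,g_t\rangle$. A projection contributes at most

$$
\|f-P_tf\|\,\big(\|g_t\|^2-\|g_{t-1}\|^2\big)^{1/2}.
$$

All the differences $\|g_t\|^2-\|g_{t-1}\|^2$ are nonnegative. Their sum is $2\Delta-\|f-g_0\|^2\le2\Delta$. Cauchy–Schwarz gives $\Delta^2\le2\Delta\sum_t\|f-P_tf\|^2$. ∎

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $h$ be a symmetric square-integrable function of $m\le n/2$ of them. Let $U$ and $U_{-i}$ be the averages of $h$ over the $m$-subsets of $[n]$ and of $[n]\setminus\{i\}$. Then*

$$
E(U-U_{-i})^2\le\frac{m}{n(n-1)}\operatorname{Var}h .
$$

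*Proof.* Hoeffding's decomposition [19] gives $\operatorname{Var}U=\sum_{j=1}^m\binom mj\binom nj^{-1}v_j$, where $v_j\ge0$ and $\sum_jv_j=\operatorname{Var}h$. The same formula holds for $U_{-i}$ with $n-1$ in place of $n$. Since $U$ is the average of the $U_{-i}$, symmetry gives $\operatorname{Cov}(U,U_{-i})=\operatorname{Var}U$. Thus

$$
E(U-U_{-i})^2=\operatorname{Var}U_{-i}-\operatorname{Var}U=\sum_jc_jv_j,\qquad c_j=\frac{\binom mj}{\binom nj}\frac j{n-j}.
$$

For $j<m$ we have $c_{j+1}/c_j=(j+1)(m-j)/\{j(n-j-1)\}\le1$. Finally, $c_1=m/\{n(n-1)\}$. ∎

*Proof of Theorem 3.1.* Put $R=E(h-\psi)^2$. By (F1), the auxiliary vertices of the $n$ slots are i.i.d. given $\Psi$ and their weights. Define $U$ and $U_{-i}$ from $h$ as above. Both are functions of $\Pi$.

The conditional variance of $h$ is at most its conditional mean squared distance from $\psi$. Lemma A.2 and Jensen's inequality therefore give

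$$
\sum_{i=1}^nE(U-U_{-i})^2\le\frac{m}{n-1}R,\qquad E(U-\psi)^2\le R .
$$

Condition on $Y$ and the schedule. Steps of type (b) leave $U$ unchanged. Reassignment of slot $i$ is an orthogonal projection $P_i$ in $L^2(\mu_Y)$ whose range contains $U_{-i}$. Hence $\|U-P_iU\|\le\|U-U_{-i}\|$. Apply Lemma A.1, then average over the schedule and over $Y$:

$$
E(U^{(t)}-U^{(0)})^2\le\frac{4Tm}{n-1}R\le4R .
$$

Each $X^{(t)}$ has the law of the true $X$. The triangle inequality through $U^{(t)}$ and $U^{(0)}$ bounds the $L^2$ norm of $\psi(\Psi^{(t)})-\psi(\Psi^{(0)})$ by $(1+2+1)\sqrt R$. ∎

*Proof of Theorem 3.2.* For $\mathrm{EP}(b,\vartheta)$, let $k_{j,1}$ count the singleton blocks among the first $j$ elements, and put $\zeta_j=k_{j,1}-bk_j-\vartheta$. The increment of $\zeta_j$ is

- $1-b$, with probability $(\vartheta+bk_j)/(j+\vartheta)$;
- $-1$, with probability $(1-b)k_{j,1}/(j+\vartheta)$;
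- $0$ otherwise.

Its conditional mean is $-(1-b)\zeta_j/(j+\vartheta)$. Consequently

$$
E\zeta_{j+1}^2\le E\zeta_j^2+\frac{\vartheta+Ek_j}{j+\vartheta},
$$

and $E\zeta_j^2=O(j^b)$ by (F2). Since $k_m/m^b$ has a positive limit, the estimator $\hat\beta=k_{m,1}/k_m$ satisfies

$$
m^{\beta/2}(\hat\beta-\beta)=O_P(1).\tag{5}
$$

This holds for each value of $(\beta,\theta_s)$, and hence under the prior by dominated convergence.

Define $\Lambda(b)=2m^{b/2}/\log m$, whose derivative is $m^{b/2}$. By (5), $|\hat\beta-\beta|\log m\to0$ in probability, and $\hat\Delta=\Lambda(\hat\beta)-\Lambda(\beta)$ is bounded in probability.

Put $\Delta_t=\Lambda(\beta^{(t)})-\Lambda(\beta^{(0)})$. Apply Theorem 3.1 to $\cos(u\Lambda)$ and $\sin(u\Lambda)$ and add the results:

$$
E[1-\cos(u\Delta_t)]\le16\,E[1-\cos(u\hat\Delta)].
$$

Averaging over a Cauchy variable $u$ of scale $\epsilon$ gives

$$
E[1-e^{-\epsilon|\Delta_t|}]\le16\,E[1-e^{-\epsilon|\hat\Delta|}].
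$$

The right side vanishes on letting $n\to\infty$ and then $\epsilon\to0$. So $\Delta_t$ is bounded in probability, uniformly in $t\le T$.

Finally,

$$
m^{(\beta^{(t)}-\beta^{(0)})/2}-1=\tfrac12\Delta_t\,m^{-\beta^{(0)}/2}\log m .
$$

Since $\beta^{(0)}$ has the prior law, the right side tends to zero in probability, uniformly in $t$. When its absolute value is at most $1/2$, taking logarithms gives $|\beta^{(t)}-\beta^{(0)}|\le2|\Delta_t|\,m^{-\beta^{(0)}/2}$. ∎

## B. Proof of Proposition 4.1

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. This is subadditive over products and decreases under Markov kernels, and $H$ dominates total variation. A smooth family with Fisher information at most $\mathcal I$ on $[b,b']$ satisfies $H^2\le\mathcal I(b-b')^2/4$.

Let $S_b$ have Laplace transform $e^{-t^b}$. Let $\mathcal D_{\lambda,b}$ be the law of a Poisson variable with random mean $\lambda^{1/b}S_b$. Its generating function is $\exp\{-\lambda(1-z)^b\}$.

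**Lemma B.1.** *For $b,b'\in[c,1-c]$,*

$$
H^2(\mathcal D_{\lambda,b},\mathcal D_{\lambda,b'})\le C_c\,(b-b')^2\varphi(\lambda),\qquad
\varphi(\lambda)=\begin{cases}\lambda,&\lambda\le1,\\1+\log^2\lambda,&\lambda>1.\end{cases}
$$

*Proof.* The generating function shows that $\mathcal D_{\lambda,b}$ is the law of $\sum_jjN_j$, where the $N_j$ are independent Poisson variables with means $\lambda p_b(j)$ and $p_b(j)=b(1-b)_{j-1}/j!$. Poisson laws with means $x$ and $y$ have $H^2\le(\sqrt x-\sqrt y)^2$. The required distance is therefore at most $\lambda H^2(p_b,p_{b'})$.

We have $p_b(j)\le j^{-1-c}$ and $|\partial_b\log p_b(j)|\le C_c(1+\log j)$. The family $p_b$ thus has bounded information, which settles $\lambda\le1$.

For $\lambda>1$, use Kanter's representation [20]. With $W$ uniform on $(0,\pi)$ and $\Gamma$ an independent standard Gumbel variable,

$$
\log(\lambda^{1/b}S_b)\overset d=\nu_b(W)+\frac{1-b}b\,\Gamma,
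$$

where

$$
\nu_b(w)=\frac1b\log\frac{\lambda\sin((1-b)w)}{\sin w}+\log\frac{\sin(bw)}{\sin((1-b)w)} .
$$

Given $W$, this is a Gumbel location-scale family, which has finite information. Moreover, $|\partial_b\nu_b(w)|\le C_c(1+\log\lambda+|\log\sin w|)$. The pair $(W,\nu_b(W)+\frac{1-b}b\Gamma)$ therefore has information at most $C_c(1+\log^2\lambda)$. Poisson sampling can only decrease $H$. ∎

*Proof of Proposition 4.1.* **Change of measure.** Realize all networks from one infinite receiver sequence per sender. Let $\mathcal G$ be generated by $\tilde\pi$, the parameters other than $(\beta,\theta_s)$, the other senders' sequences, and the estimator's random numbers.

Define a law $Q$ as follows. The variables generating $\mathcal G$ keep their law, $\beta$ is independent of them and uniform on $(0,1)$, and the auxiliary vertex weights of $s$ are $\mathrm{PD}(\beta,0)$. By (F3) and the prior assumption, the true joint law of $\mathcal G$, $\beta$ and the receivers of $s$ is absolutely continuous with respect to $Q$. Neither law depends on $n$. It suffices to prove the claim under $Q$.

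By dominated convergence we may condition on $\mathcal G$, and we may restrict $\beta$ to $[c,1-c]$ for an arbitrary $c>0$. By (F2), $\tilde\pi_r\le Cr^{-1/\alpha}$. Since $\varphi$ is increasing,

$$
\sum_r\varphi(L\tilde\pi_r)\le\int_0^\infty\varphi(CLx^{-1/\alpha})\,dx=C'L^\alpha\qquad(L>0).\tag{6}
$$

**Two nearby discounts.** Let $Q_b^n$ be the conditional law of the first $n$ receivers of $s$ when $\beta=b$. By (F3), they are sampled from weights proportional to $\tilde\pi_r^{1/b}S_{b,r}$, where the $S_{b,r}$ are independent copies of $S_b$.

Given these weights, take a Poisson number of draws with mean $L^{1/b}\sum_r\tilde\pi_r^{1/b}S_{b,r}$. After integrating out the $S_{b,r}$, the receiver counts are independent with laws $\mathcal D_{L\tilde\pi_r,b}$. Their total $N$ satisfies

$$
Q(N<n)\le(1-1/n)^{-(n-1)}E(1-1/n)^N\le e^{1-Ln^{-b}} .
$$

Put the counted items in uniform random order and keep the first $n$. This operation does not depend on $b$, and it reproduces $Q_b^n$ up to total variation error $Q(N<n)$.

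Take $b_0\in[c,1-c]$, $\delta=\sqrt{\varepsilon_n}\,n^{-\alpha b_0/2}$, $b\in[b_0,b_0+\delta]$ and $L=An^{b_0}$. For large $n$ we have $Ln^{-b}\ge A/2$, uniformly in $b_0$ and $b$. Lemma B.1, applied on a slightly larger interval, and (6) give

$$
\|Q_b^n-Q_{b_0}^n\|_{\mathrm{TV}}\le2e^{1-A/2}+C''\sqrt{A^\alpha\varepsilon_n}.
$$

Letting $n\to\infty$ and then $A\to\infty$ shows that this distance is uniformly $o(1)$.

**Averaging.** Cover $[c,1-c]$ by consecutive intervals of the form $[b_0,b_0+\delta)$. On each interval replace $Q_b^n$ by $Q_{b_0}^n$, at total cost $o(1)$. For any value of $\tilde\beta_n$, the points $b$ of the interval satisfying $|\tilde\beta_n-b|\le\varepsilon_nn^{-\alpha b/2}$ have length at most $2\sqrt{\varepsilon_n}\,\delta$. Summing over the intervals bounds the probability by $2\sqrt{\varepsilon_n}+o(1)$. ∎

## C. Proof of Theorem 4.2

Put $m=\lfloor n/(2T)\rfloor$, so that $n^a/m\to0$. Let $B_n$ be the closed interval with center $\beta^{(0)}$ and radius $Mm^{-\beta^{(0)}/2}$. We first show that, for fixed $M$,

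$$
P(\alpha\le a,\ \beta\in B_n)\to0.\tag{7}
$$

Suppose $\beta,\beta^{(0)}\ge c>0$, $\alpha\le a$ and $\beta\in B_n$. Then $|\beta-\beta^{(0)}|\le Mm^{-c/2}=o(1/\log m)$. For large $n$ it follows that

$$
|\beta-\beta^{(0)}|\le2Mm^{-\beta/2}\le2M(n^a/m)^{c/2}\,n^{-\alpha\beta/2}.
$$

The draw $\beta^{(0)}$ is a randomized estimator, so Proposition 4.1 shows that this event has vanishing probability. Both $\beta$ and $\beta^{(0)}$ have the prior law, and letting $c\downarrow0$ proves (7).

Given $\epsilon>0$, use Theorem 3.2 to choose $M$ such that $P(\beta^{(t)}\notin B_n)\le\epsilon$ for all $t\le T$ and all large $n$. By Markov's inequality, with probability at least $1-\epsilon/\eta$, fewer than $\eta T$ recorded values lie outside $B_n$. On that event $I_n\subseteq B_n$. Together with (7), this proves (2).

The interval $B_n$ is determined by $X^{(0)}$, which is independent of $\beta$ given $Y$. The expectation in (3) is therefore at least

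$$
P(\beta^{(T)}\in B_n)-P(\beta\in B_n)\ge1-\epsilon-P(\alpha>a)-o(1).\qquad∎
$$

## D. Proofs for Section 5

Constants $C$ depend only on $\alpha,\theta,c$.

### D.1. The posterior

Let $Y$ have $K$ receivers with degrees $D_1,\dots,D_K$. Suppose receiver $r$ has $V_r$ auxiliary vertices, with sizes $d_{rv}$. Multiply (1) for the two levels, with $\beta=b$ and $\theta_s=\theta b$. The factors $(\theta+1)_{V-1}$, where $V=\sum_rV_r$, cancel. This leaves

$$
P(Y,\Pi\mid b)=\frac{b^{K-1}\prod_{i=1}^{K-1}(\theta+i\alpha)}{(1+\theta b)_{n-1}}\prod_{r=1}^K\Big\{b^{V_r-1}(1-\alpha)_{V_r-1}\prod_v(1-b)_{d_{rv}-1}\Big\}.
$$

Comparison with (1) gives the duality of [15]. Given $b$, the network is $\mathrm{EP}(\alpha b,\theta b)$. Given $b$ and $Y$, the partitions $\Pi^r$ of the slots of the different receivers are independent $\mathrm{EP}(b,-\alpha b)$.

The posterior density of $\beta$ on $[c,1-c]$ is thus

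$$
p(b)\propto\frac{b^{K-1}\prod_r(1-\alpha b)_{D_r-1}}{(1+\theta b)_{n-1}},\qquad-(\log p)''\ge K-1-2\theta^2 .
$$

For large $K$ the last quantity is at least $K/2$. The Poincaré and concentration inequalities for strongly log-concave laws [21] then give

$$
\operatorname{Var}_pF\le\frac2K\int F'^2p,\qquad p(|b-\bar b|>x)\le2e^{-Kx^2/4},\tag{8}
$$

where $\bar b$ is the posterior mean.

By (F2), $K/n^{\alpha\beta}$ has a positive limit. Let $(F_r)$ be the $\mathrm{PD}(\alpha\beta,\theta\beta)$ weights that generate $Y$. Jensen's inequality gives $E[\sum_rD_r^\beta\mid\beta,(F_r)]\le n^\beta\sum_rF_r^\beta$, and the last sum is finite by (F2). Hence

$$
K^{-1}=O_P(n^{-\alpha\beta}),\qquad\sum_rD_r^\beta=O_P(n^\beta).\tag{9}
$$

### D.2. The score of one receiver

**Lemma D.1.** *Consider $\mathrm{EP}(b,-\alpha b)$ on $[D]$, with $b\in[c,1-c]$. Let $\ell$ be the derivative in $b$ of its log-probability. Let $\phi$ be a function of the block sizes, and put $\mathcal E(\phi)=\sum_{i=1}^DE(\phi-P_i\phi)^2$, where $P_i$ conditions on the partition of $[D]\setminus\{i\}$. Then $E\ell^2\le CD^b$, and for every $T\ge1$,*

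$$
(E\phi\ell)^2\le C\,(D/T)^b\{\operatorname{Var}\phi+T\mathcal E(\phi)\}.\tag{10}
$$

*Proof.* The case $D=1$ is trivial. Write $\ell=\sum_{j=2}^D\xi_j$, where $\xi_j$ is the score of the $j$th sequential step. The $\xi_j$ are martingale differences.

If the first $j-1$ elements form $k$ blocks of sizes $d_v$, the conditional variance of $\xi_j$ is at most

$$
\frac1{j-1-\alpha b}\Big(\sum_v\frac1{d_v-b}+\frac{k-\alpha}b\Big)\le\frac{Ck}j .
$$

The sequential rule gives $E(k_j-\alpha)=(1-\alpha)\prod_{i<j}\{1+b/(i-\alpha b)\}\le Cj^b$. Thus $E\xi_j^2\le Cj^{b-1}$, which proves the first claim.

Let $\phi_j$ be the conditional expectation of $\phi$ given the partition of $[j]$, and put $e_j=E(\phi_j-\phi_{j-1})^2$. Each $\phi_j$ depends only on block sizes, and exchangeability gives $\mathcal E(\phi)=De_D$.

On functions of block sizes, let $A_j$ be conditional expectation from level $j$ to level $j-1$. As a kernel it adds one element, and its adjoint deletes a uniformly chosen element. With $\vartheta=-\alpha b$, we claim that for $j\ge2$,

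$$
I-A_{j+1}A_{j+1}^*=a_j(I-A_j^*A_j),\qquad a_j=\frac{j(j-1+\vartheta)}{(j+1)(j+\vartheta)} .
$$

To see this, note that the block sizes change only if an element passes from a block of size $d$ to a different block, or from a nonsingleton block of size $d$ to a new one. Let $w$ be the weight of the destination: $d'-b$ for a block of size $d'$, and $\vartheta+kb$ for a new block, where $k$ is the current number of blocks. Adding and then deleting makes this move with probability $wd/\{(j+\vartheta)(j+1)\}$. Deleting and then adding makes it with probability $wd/\{j(j-1+\vartheta)\}$. The off-diagonal entries therefore have ratio $a_j$, proving the claim.

Put $B=A_{j+1}^*A_{j+1}$, so that $0\le B\le I$. Since $\phi_j=A_{j+1}\phi_{j+1}$ and $e_j=\langle\phi_j,(I-A_j^*A_j)\phi_j\rangle$,

$$
a_je_j=\langle\phi_{j+1},B(I-B)\phi_{j+1}\rangle\le\langle\phi_{j+1},(I-B)\phi_{j+1}\rangle=e_{j+1}.
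$$

So $j(j-1+\vartheta)e_j$ is nondecreasing, and $e_j\le CD\,\mathcal E(\phi)/j^2$.

Now split $E\phi\ell=\sum_jE[(\phi_j-\phi_{j-1})\xi_j]$ at $j=D/T$. By Cauchy–Schwarz, the terms with $j\le D/T$ contribute at most $C(D/T)^{b/2}\sqrt{\operatorname{Var}\phi}$ in absolute value. The others contribute at most

$$
C\sqrt{D\mathcal E(\phi)}\sum_{j>D/T}j^{(b-3)/2}\le C(D/T)^{b/2}\sqrt{T\mathcal E(\phi)} .\qquad∎
$$

### D.3. Proof of Theorem 5.1

Condition on $Y$, and write $E_b$ for expectation given $\beta=b$ as well. The one-step kernel $P$ is an average of $n+1$ orthogonal projections, so $0\le P\le I$.

For $|g|\le1$, put $f=P^{(n+1)T}g$. Then $|f|\le1$, and $f$ is invariant under permutations of the slots of each receiver. Define

$$
\bar f=E[f\mid\Pi],\qquad\mathcal E_b(f)=\sum_{i=1}^nE_b(f-P_if)^2 .
$$

The spectral theorem gives

$$
\|f-\bar f\|^2+\int\mathcal E_b(f)\,p(b)\,db=(n+1)\langle f,(I-P)f\rangle\le\frac1{2T}.\tag{11}
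$$

Set

$$
G(b)=E_bf^2+T\mathcal E_b(f)+TE_b(f-\bar f)^2,\qquad R(b)=\sum_r(D_r/T)^b .
$$

By (11), $\int Gp\le3/2$. Since $T\le n$, we also have $G\le6n^2$ and $R\le n$ pointwise.

Let $\ell=\sum_r\ell_r$ be the score of $\Pi$ given $(b,Y)$, and put $f_r=E_b[f\mid\Pi^r]$. The $\Pi^r$ are independent, so

$$
\sum_r\operatorname{Var}_bf_r\le\operatorname{Var}_bf,\qquad\sum_r\mathcal E(f_r)\le\mathcal E_b(f).
$$

Lemma D.1 and Cauchy–Schwarz then give

$$
(E_bf\ell)^2\le CR(b)\{E_bf^2+T\mathcal E_b(f)\},\qquad E_b\ell^2\le C\sum_rD_r^b\le CTR(b).
$$

The function $F(b)=E_b\bar f$ has derivative $E_b\bar f\ell=E_bf\ell+E_b(\bar f-f)\ell$. Hence

$$
F'(b)^2\le CR(b)G(b).
$$

If $|b-\beta|\le1/\log n$, then $R(b)\le eR(\beta)$. Given $Y$, the true $\beta$ has density $p$. By (8) and (9), with probability tending to one, $|\beta-\bar b|\le1/(2\log n)$ and $p(|b-\beta|>1/\log n)\le n^{-3}$. On this event,

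$$
\operatorname{Var}_pF\le\frac CK\{R(\beta)+1\}=O_P\big((n^{1-\alpha}/T)^\beta\big).
$$

The bound does not depend on $g$. Using (11) once more,

$$
\operatorname{Cov}(g,f)=\operatorname{Cov}_p(g,F)+\operatorname{Cov}(g,f-\bar f)\le\sqrt{\operatorname{Var}_pF}+(2T)^{-1/2}.
$$

This proves (4).

The first coverage limit is Theorem 4.2 with $a=\alpha$. For the second, put $T'=\min\{n,\lceil(Tn^{1-\alpha})^{1/2}\rceil\}$. Then $T'/T\to0$, and $\rho_n(T')\to0$ in probability. Since $0\le P\le I$, autocovariances decrease with the lag. For every $|g|\le1$,

$$
\operatorname{Var}\Big(\frac1T\sum_{t=1}^Tg(\beta^{(t)})\ \Big|\ Y\Big)\le\frac{2T'}T+\rho_n(T').
$$

Let $\Phi$ be the posterior distribution function, and take $g(b)=\mathbf 1\{\Phi(b)\le u\}$ for $u\in(0,1)$. It follows that the values of $\Phi$ at the endpoints of $I_n$ converge in probability to $\eta$ and $1-\eta$. Their difference is the conditional probability that $\beta\in I_n$, given $Y$ and the run. ∎

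### D.4. Proof of Proposition 5.2

Let $Q$ be the law with $\theta=\theta_s=0$ and with $(\gamma,\beta)$ uniform on $\{0<\gamma<\beta<1\}$, where $\gamma=\alpha\beta$. By (F3), the true joint law of $\alpha$, $\beta$ and the infinite receiver sequence is absolutely continuous with respect to $Q$.

By Section D.1, under $Q$ the network is $\mathrm{EP}(\gamma,0)$. So $\beta$ is uniform on $(\gamma,1)$ given $\gamma$ and $Y$. Every randomized estimator therefore satisfies $Q(|\tilde\beta_n-\beta|\le\varepsilon_n)\to0$ when $\varepsilon_n\to0$. Absolute continuity gives the same conclusion under the true law.

If $T=o(n)$, the radius of the interval $B_n$ in Section C tends to zero in probability, so $P(\beta\in B_n)\to0$. Theorem 3.2 uses only $\beta\in(0,1)$ from the prior assumption. As in Section C, $I_n\subseteq B_n$ with arbitrarily high probability when $M$ is large. ∎
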